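# A direct proof of the functional central limit theorem for the Madogram with missing data

Claude

*Autonomous unpublished manuscript*

## Résumé (Français)

Nous démontrons directement le théorème central limite fonctionnel de [Boulin, 2021] pour l'estimateur hybride du λ-FMadogramme et sa version corrigée. La preuve connue passe par un processus de copule empirique. Nous l'évitons en dérivant le noyau de l'estimateur sous une espérance.

## Abstract (English)

We give a direct proof of the functional central limit theorem of [Boulin, 2021] for the hybrid estimator of the λ-FMadogram and its corrected version. The known proof rests on the weak convergence of the hybrid copula process. We avoid this process by differentiating the kernel of the estimator under an expectation. Besides textbook convergence theorems, the argument needs only the mean value theorem and one inequality for monotone functions. It treats both estimators and all $\lambda\in[0,1]$ at once, and it applies to a wider class of copulas.

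# Introduction

## Context

Maxima of rainfall or temperature at nearby stations are dependent, and the records often have gaps. The λ-FMadogram of [Naveau et al., 2009] describes this dependence through a first moment. To estimate it from incomplete records, [Boulin, 2021] computes each margin from all its available values and then averages over the complete pairs. The main result of that work, its Theorem 1, is a functional central limit theorem for this estimator and for an endpoint-corrected version.

The proofs of such results that we know all go through a copula process. This is so for complete data in [Naveau et al., 2009] and [Marcon et al., 2017], and for missing data in [Boulin, 2021] and its multivariate sequel [Boulin et al., 2022]. In the last two, the estimator is written as an integral of the hybrid copula estimator, and the difficulty is left to Theorem 2.3 of [Segers, 2015]. The proof of that theorem has three parts:

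- a uniform expansion of the inverse empirical margins (Lemmas 4.3 and 4.4 there);
- an expansion of the copula, uniform up to the boundary of the square (Lemma 4.5);
- a control of the joint empirical process at the random points given by the inverse margins.

None of these parts is needed here. We compare the estimator with the one that uses the true margins, whose error is exactly linear in the empirical process. The difference between the two is the expectation of a difference quotient, evaluated at a complete pair drawn at random. The quotient converges by the mean value theorem, and monotonicity makes it uniformly integrable.

Linearizing the score of a rank statistic is an old idea, due to [Chernoff and Savage, 1958] and developed for bivariate ranks in [Ruymgaart et al., 1972]. The closest functional results are Corollary 5.4 of [van der Vaart and Wellner, 2007] and Theorem 6 of [Radulović et al., 2017]. They concern complete data and kernels with bounded, equicontinuous derivatives. They do not cover the Madogram, whose kernel has a kink that moves with λ and derivatives that are unbounded near the axes. Our contribution is a short treatment of these two obstacles, uniform in λ.

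Three smaller ingredients are also borrowed, and are proved below. The integral formula in (2.3) is Lemma A.1 of [Marcon et al., 2017]. The transfer of continuity to the uniform scale is Lemma 4.1 of [Segers, 2015]. Enclosing a monotone function between two of its translates is a standard device; see Section 3.3 of [van der Vaart and Wellner, 2007].

## Definitions and Notation

Let $(X,Y)$ have distribution function $H$, continuous margins $F,G$ and copula $C$. Thus $(U,V)=(F(X),G(Y))$ has distribution function $C$. The λ-FMadogram is
$$\nu(\lambda)=\tfrac12\,\mathbb E\,|U^\lambda-V^{1-\lambda}|,\qquad \lambda\in[0,1].$$
An extreme-value copula has the form
$$C(u,v)=(uv)^{A(\log v/\log(uv))},\qquad (u,v)\in(0,1)^2, \tag{1}$$
where the Pickands function $A$ is convex and $t\vee(1-t)\le A(t)\le1$.

The data come from i.i.d. rows $(X_t,Y_t,I_t,J_t)$, $1\le t\le T$. We see $X_t$ when $I_t=1$ and $Y_t$ when $J_t=1$; otherwise the indicator is $0$. The probabilities $p_X=\mathbb EI_t$, $p_Y=\mathbb EJ_t$ and $p_{XY}=\mathbb EI_tJ_t$ are positive. With $N=\sum_tI_tJ_t$, put
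$$\hat F_T(x)=\frac{\sum_t 1_{\{X_t\le x\}}I_t}{\sum_tI_t},\quad \hat G_T(y)=\frac{\sum_t 1_{\{Y_t\le y\}}J_t}{\sum_tJ_t},\quad \hat H_T(x,y)=\frac1N\sum_t 1_{\{X_t\le x,\,Y_t\le y\}}I_tJ_t.$$

We write $\dot C_1,\dot C_2$ for the partial derivatives of $C$, and $\rightsquigarrow$ for weak convergence in the sense of Hoffmann-Jørgensen. Spaces of bounded functions carry the uniform norm. By convention, $u^0=1$ on $[0,1]$ and $x^{1/0}=0$ on $[0,1)$.

Chapter 1 states the results and Chapter 2 proves them. Appendix A lists the general convergence facts that we use.

# Chapter 1. Weak convergence of the Madogram with missing data

## 1.1 Definition of the estimators

The estimators and Assumptions A, B and C are those of [Boulin, 2021].

**Definition 1.** *Let $\hat U_t=\hat F_T(X_t)$ and $\hat V_t=\hat G_T(Y_t)$. The hybrid estimator and its corrected version are*
$$\hat\nu_T^{\mathcal H}(\lambda)=\frac1{2N}\sum_{t=1}^T|\hat U_t^\lambda-\hat V_t^{1-\lambda}|\,I_tJ_t, \tag{1.1}$$
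$$\hat\nu_T^{\mathcal H*}(\lambda)=\hat\nu_T^{\mathcal H}(\lambda)-\frac1{2N}\sum_{t=1}^T\Big\{\lambda(1-\hat U_t^\lambda)+(1-\lambda)(1-\hat V_t^{1-\lambda})\Big\}I_tJ_t+\frac{1-\lambda+\lambda^2}{2(2-\lambda)(1+\lambda)}. \tag{1.2}$$

To treat them together, let $\hat\nu_T$ denote either one, and set
$$(a_\lambda,b_\lambda)=\Big(\frac12,\frac12\Big)\ \text{ for (1.1)},\qquad (a_\lambda,b_\lambda)=\Big(\frac{1-\lambda}2,\frac\lambda2\Big)\ \text{ for (1.2)}.$$

**Assumption A.** *(i) $F$ and $G$ are continuous. (ii) $C$ has the form (1), with $A$ continuously differentiable on $(0,1)$.*

**Assumption B.** *For each $t$, $(I_t,J_t)$ is independent of $(X_t,Y_t)$. At least one row is complete.*

The event $N=0$ has probability $(1-p_{XY})^T\to0$. On it, the sample may be replaced by a fixed complete one without changing any weak limit.

## 1.2 Functional central limit theorem

**Assumption C.** *In $\ell^\infty(\mathbb R^2)\times\ell^\infty(\mathbb R)\times\ell^\infty(\mathbb R)$,*
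$$\sqrt T\,(\hat H_T-H,\ \hat F_T-F,\ \hat G_T-G)\rightsquigarrow(\alpha\circ(F,G),\ \beta_1\circ F,\ \beta_2\circ G).$$
*Here $\alpha$ is a bounded process on $[0,1]^2$ and $\beta_1,\beta_2$ are bounded processes on $[0,1]$. The three compositions are almost surely continuous on $[-\infty,\infty]^2$ or $[-\infty,\infty]$.*

Define
$$S_C(u,v)=\alpha(u,v)-\dot C_1(u,v)\beta_1(u)-\dot C_2(u,v)\beta_2(v),$$
where the second term is read as $0$ if $u\in\{0,1\}$, and the third if $v\in\{0,1\}$.

**Theorem 1** (Theorem 1 of [Boulin, 2021]). *Under Assumptions A, B and C, for each of the estimators (1.1) and (1.2), the process $\sqrt T(\hat\nu_T-\nu)$ converges weakly in $\ell^\infty([0,1])$ to*
$$\begin{aligned}\lambda\mapsto{}& a_\lambda\int_0^1\big\{\alpha(x^{\frac1\lambda},1)-\beta_1(x^{\frac1\lambda})\big\}dx+b_\lambda\int_0^1\big\{\alpha(1,x^{\frac1{1-\lambda}})-\beta_2(x^{\frac1{1-\lambda}})\big\}dx\\&-\int_0^1S_C(x^{\frac1\lambda},x^{\frac1{1-\lambda}})\,dx.\end{aligned} \tag{1.3}$$

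**Remark 1.** Each component in Assumption C is a normalized sum of centered i.i.d. terms, divided by an observed frequency. By the central limit theorem and Slutsky's lemma, $(\alpha,\beta_1,\beta_2)$ is therefore centered Gaussian, with the covariances of
$$\frac{IJ}{p_{XY}}\big(1_{\{U\le u,V\le v\}}-C(u,v)\big),\qquad \frac I{p_X}\big(1_{\{U\le u\}}-u\big),\qquad \frac J{p_Y}\big(1_{\{V\le v\}}-v\big).$$

The proof first produces the limit in a form that involves no derivative of $C$. Introduce the kernel
$$g_\lambda(u,v)=u^\lambda\vee v^{1-\lambda}-a_\lambda u^\lambda-b_\lambda v^{1-\lambda}.$$
At points of $(0,1)^2$ where $u^\lambda\ne v^{1-\lambda}$,
$$\partial_ug_\lambda=\lambda u^{\lambda-1}\big(1_{\{u^\lambda>v^{1-\lambda}\}}-a_\lambda\big),\qquad \partial_vg_\lambda=(1-\lambda)v^{-\lambda}\big(1_{\{u^\lambda<v^{1-\lambda}\}}-b_\lambda\big). \tag{1.4}$$
With $\beta=(\beta_1,\beta_2)$, define two linear maps by
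$$L\alpha(\lambda)=\int_0^1\Big\{a_\lambda\alpha(x^{\frac1\lambda},1)+b_\lambda\alpha(1,x^{\frac1{1-\lambda}})-\alpha(x^{\frac1\lambda},x^{\frac1{1-\lambda}})\Big\}dx,$$
$$M\beta(\lambda)=\mathbb E\big[\partial_ug_\lambda(U,V)\beta_1(U)+\partial_vg_\lambda(U,V)\beta_2(V)\big].$$
The expectation is over $(U,V)\sim C$, with $\beta$ held fixed.

**Proposition 1** (Limit for a general copula). *Suppose that Assumptions A(i), B and C hold, and let $C$ be any copula such that*
$$\mathbb P(U^\lambda=V^{1-\lambda})=0\qquad\text{for every }\lambda\in[0,1]. \tag{1.5}$$
*Then $\sqrt T(\hat\nu_T-\nu)\rightsquigarrow L\alpha+M\beta$ in $\ell^\infty([0,1])$.*

**Remark 2.** Condition (1.5) is automatic for $\lambda\in\{0,1\}$, and it holds for every copula with a density. Take for instance the density $2$ on $[0,\frac12]^2\cup[\frac12,1]^2$. Then $\dot C_1$ jumps across $u=\frac12$, so Theorem 2.3 of [Segers, 2015] does not apply, while Proposition 1 does.

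Both results are proved in Section 2.3.

# Chapter 2. Proofs

## 2.1 Splitting the estimation error

We first pass to the uniform scale. Let $(U_t,V_t)=(F(X_t),G(Y_t))$. Define $F_T,G_T,H_T$ like $\hat F_T,\hat G_T,\hat H_T$, but from these pairs, and set
$$\xi_T=(\alpha_T,\beta_{1T},\beta_{2T})=\sqrt T\,(H_T-C,\ F_T-\mathrm{id},\ G_T-\mathrm{id}).$$
Almost surely, each $U_t$ avoids $0$, $1$ and the countably many levels at which $F$ is flat, and likewise for $V_t$. Hence
$$\hat F_T=F_T\circ F,\qquad \hat G_T=G_T\circ G,\qquad \hat H_T=H_T\circ(F,G).$$
Adding the points at infinity changes no uniform distance in Assumption C. Now $F$ and $G$ map the compact interval $[-\infty,\infty]$ continuously onto $[0,1]$. So composition with them is an isometry, and a function is continuous as soon as its composition is. Assumption C thus says that
$$\xi_T\rightsquigarrow\xi=(\alpha,\beta_1,\beta_2),\quad\text{and $\xi$ has continuous paths.} \tag{2.1}$$

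Next, $\frac12|y-z|=y\vee z-\frac12(y+z)$, and the constant in (1.2) equals $\frac12\mathbb E[\lambda(1-U^\lambda)+(1-\lambda)(1-V^{1-\lambda})]$. So for both estimators
$$\hat\nu_T(\lambda)-\nu(\lambda)=\int g_\lambda(F_T(u),G_T(v))\,dH_T(u,v)-\int g_\lambda\,dC.$$
The part of the error caused by estimating the margins is
$$R_T(\lambda)=\sqrt T\int\big\{g_\lambda(F_T(u),G_T(v))-g_\lambda(u,v)\big\}\,dH_T(u,v). \tag{2.2}$$
The rest is $\sqrt T\int g_\lambda\,d(H_T-C)$. A variable $W$ in $[0,1]$ satisfies $\mathbb EW=1-\int_0^1\mathbb P(W\le x)\,dx$. Applying this to $u^\lambda\vee v^{1-\lambda}$, $u^\lambda$ and $v^{1-\lambda}$, under $H_T$ and under $C$, gives the exact identity
$$\sqrt T(\hat\nu_T-\nu)=L\alpha_T+R_T. \tag{2.3}$$

## 2.2 Effect of estimating the margins

The two lemmas of this section are deterministic. The first controls the points near $0$, where the derivative of $u^\lambda$ is unbounded. Its bound does not depend on λ.

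**Lemma 1.** *Let $0<u_1\le\dots\le u_N<1$ have empirical distribution function $K$, and let $f:[0,1]\to[0,1]$. Suppose that $|K(u)-u|\le\delta$ and $|f(u)-u|\le\delta$ for all $u\in[0,\eta]$. Then, for every $\lambda\in[0,1]$,*
$$\frac1N\sum_{k:\,u_k\le\eta}|f(u_k)^\lambda-u_k^\lambda|\le4\delta.$$

**Proof** The function $h(w)=((w\vee0)\wedge1)^\lambda$ is nondecreasing on $\mathbb R$, with values in $[0,1]$. Let $u_k\le\eta$ and $w\in(\frac{k-1}N,\frac kN]$. Since $K(u_k-)\le w\le K(u_k)$, we have $|w-u_k|\le\delta$. Hence $u_k$ and $f(u_k)$ both lie in $[w-2\delta,w+2\delta]$, and
$$|f(u_k)^\lambda-u_k^\lambda|\le h(w+2\delta)-h(w-2\delta).$$
Integrate over $w\in(\frac{k-1}N,\frac kN]$ and sum over these $k$. The result is at most
$$\int_0^1\{h(w+2\delta)-h(w-2\delta)\}\,dw=\int_{1-2\delta}^{1+2\delta}h-\int_{-2\delta}^{2\delta}h\le4\delta.\qquad\square$$

The second lemma passes to the limit under the integral in (2.2).

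**Lemma 2.** *Assume (1.5). For each $T$ in an infinite set of integers, fix a sample $(U_t,V_t,I_t,J_t)_{t\le T}$ with points in $(0,1)^2$ and $N\ge1$. If $\xi_T$ converges uniformly to a continuous triple $(\alpha,\beta_1,\beta_2)$, then $R_T\to M\beta$ uniformly on $[0,1]$.*

**Proof** By Fact A.3, it suffices to show that $R_T(\lambda_T)\to M\beta(\lambda)$ whenever $\lambda_T\to\lambda$ in $[0,1]$.

Since $H_T\to C$, Fact A.1 gives random points $(\tilde U_T,\tilde V_T)\sim H_T$ that converge almost surely to some $(U,V)\sim C$. Then $R_T(\lambda_T)=\mathbb ED_T$, where
$$D_T=\sqrt T\,\Big\{g_{\lambda_T}\Big(\tilde U_T+\frac{\beta_{1T}(\tilde U_T)}{\sqrt T},\ \tilde V_T+\frac{\beta_{2T}(\tilde V_T)}{\sqrt T}\Big)-g_{\lambda_T}(\tilde U_T,\tilde V_T)\Big\}.$$

*Almost sure convergence.* With probability one, $(U,V)\in(0,1)^2$ and $U^\lambda\ne V^{1-\lambda}$. The derivatives (1.4) are then jointly continuous in the parameter and the two arguments on a neighborhood of $(\lambda,U,V)$ in $[0,1]\times(0,1)^2$. Moreover, $\beta_{1T}(\tilde U_T)\to\beta_1(U)$ and $\beta_{2T}(\tilde V_T)\to\beta_2(V)$. The mean value theorem gives
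$$D_T\to\partial_ug_\lambda(U,V)\beta_1(U)+\partial_vg_\lambda(U,V)\beta_2(V)\quad\text{almost surely.}$$

*Uniform integrability.* For $a,b\in[0,1]$, the map $(y,z)\mapsto y\vee z-ay-bz$ is $1$-Lipschitz in each variable. So $|D_T|\le\Delta_T+\Delta_T'$, where
$$\Delta_T=\sqrt T\,\big|F_T(\tilde U_T)^{\lambda_T}-\tilde U_T^{\lambda_T}\big|,\qquad \Delta_T'=\sqrt T\,\big|G_T(\tilde V_T)^{1-\lambda_T}-\tilde V_T^{1-\lambda_T}\big|.$$
By symmetry, it is enough to treat $\Delta_T$.

For $r\ge0$ and $s\in[0,1]$, the number $r^s$ lies between $1$ and $r$. Taking $r=y/u$ gives $|y^s-u^s|\le|y-u|/u$ for $y\ge0$ and $0<u\le1$. Fix $\eta\in(0,1)$ and put $c=\sup_T\|\beta_{1T}\|_\infty<\infty$. Then $\Delta_T\le c/\eta$ on $\{\tilde U_T>\eta\}$. For $m\ge c/\eta$, Lemma 1 with $K=H_T(\cdot,1)$ and $f=F_T$ therefore yields
$$\mathbb E\big[\Delta_T1_{\{\Delta_T>m\}}\big]\le\mathbb E\big[\Delta_T1_{\{\tilde U_T\le\eta\}}\big]\le4\sup_{u\le\eta}\big(|\alpha_T(u,1)|\vee|\beta_{1T}(u)|\big).$$
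As $T\to\infty$, the right side tends to $4\sup_{u\le\eta}(|\alpha(u,1)|\vee|\beta_1(u)|)$. This tends to $0$ with $\eta$, because $\alpha(\cdot,1)$ and $\beta_1$ are continuous and are limits of functions that vanish at $0$. Since each $\Delta_T$ is bounded, the sequence $(\Delta_T)$ is uniformly integrable.

Fact A.2 now gives $\mathbb ED_T\to M\beta(\lambda)$. $\square$

## 2.3 Proofs of the main results

We now return to random samples.

**Proof of Proposition 1** The triple $\xi_T$ determines $H_T$, $F_T$ and $G_T$. So the right side of (2.3) is a function $\phi_T(\xi_T)$, defined on the triples that arise from samples as in Lemma 2.

On continuous triples, put $\phi(\alpha,\beta_1,\beta_2)=L\alpha+M\beta$. This linear map is continuous. Indeed $\|L\alpha\|_\infty\le3\|\alpha\|_\infty$, while (1.4) and $\mathbb E[\lambda U^{\lambda-1}]\le1$ give $\|M\beta\|_\infty\le\|\beta_1\|_\infty+\|\beta_2\|_\infty$.

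By the bound on $L$ and Lemma 2, $\phi_T(x_T)\to\phi(x)$ along any subsequence on which $x_T$ converges to a continuous triple $x$. The conclusion follows from (2.1) and Fact A.4. $\square$

It remains to check (1.5) and to rewrite the limit. Assumption A(ii) is used only here.

**Proof of Theorem 1** By (1) and Assumption A(ii), $C$ is continuously differentiable on $(0,1)^2$, and $C(u,v)=\int_0^u\dot C_1(s,v)\,ds$. Hence, for almost every $u$,
$$\mathbb P(V\le v\mid U=u)=\dot C_1(u,v).$$
This holds first for all rational $v\in(0,1)$, and then for all $v\in(0,1)$ by right-continuity. The right side is continuous in $v$, so the conditional law has no atom in $(0,1)$. In particular, it has none at $u^{\lambda/(1-\lambda)}$ when $0<\lambda<1$. This proves (1.5), and Proposition 1 applies.

For $0<\lambda<1$, condition on $U$ in (1.4) and substitute $x=u^\lambda$:
$$\begin{aligned}\mathbb E\big[\partial_ug_\lambda(U,V)\beta_1(U)\big]&=\int_0^1\lambda u^{\lambda-1}\big\{\dot C_1(u,u^{\frac\lambda{1-\lambda}})-a_\lambda\big\}\beta_1(u)\,du\\&=\int_0^1\big\{\dot C_1(x^{\frac1\lambda},x^{\frac1{1-\lambda}})-a_\lambda\big\}\beta_1(x^{\frac1\lambda})\,dx.\end{aligned}$$
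The first and last expressions also agree at the endpoints. For $\lambda=0$ both vanish, since $\beta_1(0)=0$. For $\lambda=1$ both equal $-a_1\int_0^1\beta_1$, since $\dot C_1(x,0)=0$. Symmetrically, for all $\lambda\in[0,1]$,
$$\mathbb E\big[\partial_vg_\lambda(U,V)\beta_2(V)\big]=\int_0^1\big\{\dot C_2(x^{\frac1\lambda},x^{\frac1{1-\lambda}})-b_\lambda\big\}\beta_2(x^{\frac1{1-\lambda}})\,dx.$$
Adding these two integrals to $L\alpha(\lambda)$ gives (1.3). $\square$

# Conclusion

The functional central limit theorem for the hybrid λ-FMadogram reduces to one exchange of a limit and an expectation. No quantile process has to be expanded, and no copula process has to converge. Smoothness of the Pickands function serves only to exclude mass on the kink of the kernel and to write the limit in terms of $S_C$.

Lemma 1 uses nothing about the power function except that it is monotone and bounded. The same plan should therefore suit other monotone scores, such as those of the multivariate madogram in [Boulin et al., 2022]. We have not treated that case here.

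# Bibliography

[Billingsley, 1999] Billingsley, P. (1999). *Convergence of Probability Measures*, second edition. Wiley.

[Boulin, 2021] Boulin, A. (2021). *Non parametric estimation of the Madogram in missing data and outliers setting*. Internship report, ENSAE and LJAD.

[Boulin et al., 2022] Boulin, A., Di Bernardino, E., Laloë, T., and Toulemonde, G. (2022). Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. *Journal of Multivariate Analysis*, 192. arXiv:2112.13575.

[Chernoff and Savage, 1958] Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *The Annals of Mathematical Statistics*, 29(4):972–994.

[Marcon et al., 2017] Marcon, G., Padoan, S., Naveau, P., Muliere, P., and Segers, J. (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. *Journal of Statistical Planning and Inference*, 183:1–17.

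[Naveau et al., 2009] Naveau, P., Guillou, A., Cooley, D., and Diebolt, J. (2009). Modelling pairwise dependence of maxima in space. *Biometrika*, 96(1):1–17.

[Radulović et al., 2017] Radulović, D., Wegkamp, M., and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, 23(4B). Numbering as in arXiv:1410.4150.

[Ruymgaart et al., 1972] Ruymgaart, F. H., Shorack, G. R., and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. *The Annals of Mathematical Statistics*, 43(4):1122–1135.

[Segers, 2015] Segers, J. (2015). Hybrid copula estimators. *Journal of Statistical Planning and Inference*, 160:23–34. Numbering as in arXiv:1405.2105.

[van der Vaart, 1998] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[van der Vaart and Wellner, 2007] van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series*, 55:234–252.

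# Appendix A. Auxiliary results

These are the four classical facts invoked in Chapter 2.

**Fact A.1** (Skorokhod's representation; Theorem 6.7 of [Billingsley, 1999]). *If probability laws on $\mathbb R^2$ converge weakly, then some probability space carries random vectors with these laws that converge almost surely to a vector with the limit law.*

**Fact A.2** (Vitali's theorem; Theorem 3.5 of [Billingsley, 1999]). *If $D_T\to D$ almost surely and $(D_T)$ is uniformly integrable, then $\mathbb ED_T\to\mathbb ED$.*

**Fact A.3** (Continuous convergence). *Let $f_T,f:[0,1]\to\mathbb R$. If $f_T(\lambda_T)\to f(\lambda)$ whenever $\lambda_T\to\lambda$, then $f_T\to f$ uniformly.*

**Proof** The hypothesis passes to subsequences, by setting the missing terms equal to $\lambda$. Given $\lambda_k\to\lambda$, choose increasing $T_k$ with $|f_{T_k}(\lambda_k)-f(\lambda_k)|<1/k$. Then $f(\lambda_k)\to f(\lambda)$, so $f$ is continuous. If the convergence were not uniform, compactness would give $\varepsilon>0$, increasing $T_k$ and $\lambda_k\to\lambda$ with $|f_{T_k}(\lambda_k)-f(\lambda_k)|\ge\varepsilon$. But both terms tend to $f(\lambda)$. $\square$

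**Fact A.4** (Extended continuous mapping; Theorem 18.11 of [van der Vaart, 1998]). *Let $\mathbb D_T$ and $\mathbb D_0$ be subsets of a metric space. Let $\phi_T$ and $\phi$ map them into a second metric space, with $\phi$ continuous. Suppose that $\phi_T(x_T)\to\phi(x)$ along every subsequence on which $x_T\in\mathbb D_T$ converges to some $x\in\mathbb D_0$. If $\xi_T\rightsquigarrow\xi$, where $\xi_T$ takes values in $\mathbb D_T$ and $\xi$ is Borel measurable with values in $\mathbb D_0$, then $\phi_T(\xi_T)\rightsquigarrow\phi(\xi)$.*
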